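# Sharp Moment Conditions in the Law of the Iterated Logarithm for the Noise Response of a Constant-Gain Linear Stochastic Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the moment conditions on the regressors can be weakened in the finite horizon law of the iterated logarithm for the linear stochastic gradient algorithm with small constant gain $\varepsilon$. The data follow a linear regression model whose noise is i.i.d., of finite variance and independent of the regressors, and the algorithm starts at the true parameter. The almost-sure error rate $\sqrt{\varepsilon\log\log\varepsilon^{-1}}$ holds for all stationary ergodic regressors with a given marginal law if and only if $E[|X|^2/\log\log\log|X|]<\infty$. Under this condition we find the exact constant, which equals the standard deviation of the noise whenever the regressors have infinite variance. For almost-sure convergence without a rate, the corresponding condition is $E[|X|^2/\log|X|]<\infty$. We also treat i.i.d. vectors passed through a scalar stable rational filter. For regular tails, and noise with all moments, we give a necessary and sufficient moment condition which depends explicitly on the filter.

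**Key words.** stochastic gradient algorithm, law of the iterated logarithm, infinite variance, necessary and sufficient conditions

**AMS subject classifications.** 60F15, 62L20, 93E10

## 1. Introduction.

The linear stochastic gradient algorithm with constant gain $\varepsilon>0$ is the recursion

$$\theta_{n+1}^\varepsilon=\theta_n^\varepsilon+\varepsilon\left[a_{n+1}-(\theta_n^\varepsilon)'X_{n+1}\right]X_{n+1},\qquad \theta_0^\varepsilon=\theta_*, \tag{1.1}$$

with real observations $a_n$ and regressors $X_n\in\mathbb R^d$. Fix a horizon $T\in(0,\infty)$ and run (1.1) on the same data for every gain. Joslin and Heunis [11] proved a functional law of the iterated logarithm (LIL) for the deviation of the estimates from the solution $\theta^0$ of the averaged differential equation. It gives

$$\max_{0\le\tau\le T}|\theta^\varepsilon_{\lfloor\tau/\varepsilon\rfloor}-\theta^0(\tau)|=O\Big(\sqrt{\varepsilon\log\log\varepsilon^{-1}}\Big)\quad\text{a.s. as }\varepsilon\searrow0. \tag{1.2}$$

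Admitting unbounded regressors is a central concern of their paper [11, Remark 3.8], but its mixing hypothesis requires moments of every order. We ask how many moments (1.2) needs.

For sums of centered i.i.d. random variables the answer is classical. Finite variance suffices for the LIL by the theorem of Hartman and Wintner [10], and it is necessary by Strassen's converse [17]. With infinite variance one has to enlarge the normalization [6] or make it depend on the data [8]. The proof in [11] compares (1.1) with a partial-sum process, which suggests that finite variance is also the limit for the algorithm. We show that it is not.

We work in the regression model $a_n=\vartheta'X_n+e_n$, where the noise $\{e_n\}$ is i.i.d., centered, of variance $\sigma^2$, and independent of the regressors. The error $\theta_k^\varepsilon-\vartheta$ is then the sum of a *transient*, which is linear in $\theta_*-\vartheta$, and a *noise response*, which does not depend on $\theta_*$. The transient behaves like a sum: for i.i.d. square-integrable regressors, (1.2) holds for all $\theta_*$ exactly when $E|X_1|^4<\infty$ (Proposition 3.7). Our subject is the noise response, which is the whole error when $\theta_*=\vartheta$.

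For stationary ergodic regressors, with no mixing assumption, we prove that the noise response obeys the LIL as soon as

$$E\,\frac{|X_1|^2}{\log\log\log|X_1|}<\infty, \tag{1.3}$$

the logarithms being truncated below at 1. If the regressors satisfy (1.3) and have infinite variance, the constant in the LIL is $\sigma$, whatever their law, the dimension and the horizon. Condition (1.3) is exact in two senses. Every law which violates it is the marginal of a stationary ergodic Markov chain for which the LIL fails. Also, if the triple logarithm is replaced by any function of larger order, then there is an i.i.d. counterexample.

The principal example of data in [11, Remark 2.4] is the output of a stable linear system. For scalar filters we find a threshold of the form $E[|\xi|^2/\psi(|\xi|)]<\infty$, where $\xi$ is the i.i.d. input. This condition is necessary and sufficient when $x^2P[|\xi|>x]$ is eventually nonincreasing and the noise has all moments. Three cases are as follows.

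| Regressors | $\psi(x)$ |
|---|---|
| $X_n=\xi_n$ | $(\log\log x)^{1/2}$ |
| moving average with $m$ nonzero coefficients | $(\log\log x)^{1/(2m)}$ |
| $X_n=\phi X_{n-1}+\xi_n$, with $0<\lvert\phi\rvert<1$ | $\exp\sqrt{2\log(1/\lvert\phi\rvert)\,\log\log\log x}$ |

Two effects compete. As long as $\varepsilon|X_k|^2$ is small, a regressor damps the error in proportion to the noise that it injects, and the conditional variance in any direction is at most about $\varepsilon\sigma^2/2$. A regressor with $\varepsilon|X_k|^2>2$ amplifies the error instead. The LIL fails when the accumulated amplification is much larger than $\sqrt{\log\log\varepsilon^{-1}}$, and the cheapest way to achieve this uses on the order of $\log\log\log\varepsilon^{-1}$ factors of moderate size.

Besides [11], the closest small-parameter LILs are those of Kouritzin and Heunis [13] and Kifer [12], both under boundedness hypotheses. Wang et al. [18] give an almost-sure bound for constant-gain stochastic approximation up to a logarithmic factor. For decreasing gains, Kouritzin and Sadeghi [14] treat heavy tails by transferring rates from partial sums. Blanchet, Mijatović, and Yang [2] obtain stable limits for gradients of infinite variance, under a Lipschitz condition which for (1.1) means bounded regressors. At a fixed gain, amplification is known to produce heavy stationary tails [9], [4], and Li and Wu [15] study its effect when a large regressor persists over several updates. We know of no earlier LIL for (1.1) with regressors of infinite variance.

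Section 2 lists the conditions and section 3 states the results. The three theorems are proved in sections 4, 5, and 6. Technical lemmas are deferred to section 7, and section 8 records the classical results that we quote.

## 2. Conditions.

*Notation* 2.1. We write $|\cdot|$ for the Euclidean norm and the associated operator norm. A prime denotes transposition without complex conjugation. Put $L_1(x)=\max(1,\log x)$, with $L_1(0)=1$, and put $L_2=L_1\circ L_1$ and $L_3=L_1\circ L_2$. The letter $C$ denotes finite constants which may change from line to line. For $0\le i\le k$ let

$$\Phi^\varepsilon_{k,i}=(I-\varepsilon X_kX_k')\cdots(I-\varepsilon X_{i+1}X_{i+1}'),\qquad \Phi^\varepsilon_{k,k}=I.$$

**Definition 2.2.** *A* weight *is a continuous, nondecreasing, unbounded function $\psi:[0,\infty)\to[1,\infty)$ such that $\psi(x^2)\le2\psi(x)$ for all $x$.*

Every weight is $O(L_1)$. The functions $L_1$, $\sqrt{L_2}$, and $L_3$ are weights. The next two conditions are in force throughout.

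**(C1)** We have $a_n=\vartheta'X_n+e_n$ for a nonrandom $\vartheta\in\mathbb R^d$. The sequence $\{e_n\}$ is i.i.d. and independent of $\{X_n\}$, with $Ee_1=0$ and $Ee_1^2=\sigma^2\in(0,\infty)$.

**(C2)** The sequence $\{X_n\}$ is stationary and ergodic, and its marginal law $\mu$ is not the point mass at $0$.

Under (C1),

$$\theta_k^\varepsilon-\vartheta=\Phi^\varepsilon_{k,0}(\theta_*-\vartheta)+u_k^\varepsilon,\qquad u_k^\varepsilon=\varepsilon\sum_{i=1}^k\Phi^\varepsilon_{k,i}X_ie_i. \tag{2.1}$$

We measure the noise response $u^\varepsilon_k$ by

$$D(\varepsilon)=\max_{0\le k\le T/\varepsilon}|u_k^\varepsilon|,\qquad \Lambda=\limsup_{\varepsilon\searrow0}\frac{D(\varepsilon)}{\sqrt{\varepsilon L_2(1/\varepsilon)}},$$

where the limit superior is over all real gains. We also put

$$\lambda=\sup_{|w|=1}E(w'X_1)^2\in(0,\infty],\qquad \rho=1-\exp(-2\lambda T).$$

Thus $\rho=1$ exactly when $E|X_1|^2=\infty$. The remaining conditions are used only for Theorem 3.4.

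**(C3)** We have $X_n=\sum_{i\ge0}h_i\xi_{n-i}$. The $\xi_n$, $n\in\mathbb Z$, are i.i.d. vectors in $\mathbb R^d$, independent of the noise, with $E|\xi_1|^p<\infty$ for all $p\in(0,2)$. The $h_i$ are real numbers, $h_0=1$, and $\sum_ih_iz^i$ is a rational function without poles in $|z|\le1$.

**(C4)** The noise has moments of all orders, and $P[|\xi_1|>x]=O(x^{-2}(\log x)^{-\beta})$ for some $\beta>1/2$.

*Remark* 2.3. These conditions do not contain those of [11], which allow nonstationarity and correlated noise. We use the independence in (C1) by conditioning on the regressors, or on $\{\xi_n\}$ under (C3). The conditional probability and expectation are written $P_e$ and $E_e$.

## 3. The main results.

**Theorem 3.1** (proved in section 4). *Suppose* (C1) *and* (C2).

(i) *If $E[|X_1|^2/L_3(|X_1|)]<\infty$, then $\Lambda=\sigma\sqrt\rho$ a.s.*

(ii) *If $E[|X_1|^2/L_1(|X_1|)]<\infty$, then a.s. $D(\varepsilon)=O(\varepsilon^{1/2-\eta})$ for every $\eta>0$.*

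**Theorem 3.2** (proved in section 5). *Let $\psi$ be a weight. In each of the following cases there are regressors satisfying* (C2) *such that, for every noise satisfying* (C1),

$$\limsup_{\varepsilon\searrow0}\frac{\log\big(D(\varepsilon)/\sqrt\varepsilon\big)}{\psi(1/\varepsilon)}=\infty\quad a.s. \tag{3.1}$$

(i) *Given any law $\mu$ on $\mathbb R^d$ with $\int|x|^2\psi(|x|)^{-1}\mu(dx)=\infty$, the regressors can be a reversible Markov chain with marginal $\mu$.*

(ii) *Given any $\chi:[0,\infty)\to[1,\infty)$ with $\limsup_{x\to\infty}\chi(x)/\psi(x)=\infty$, the regressors can be scalar and i.i.d. with $E[X_1^2/\chi(|X_1|)]<\infty$.*

**Corollary 3.3.** *Suppose* (C1)*, and let $\mu$ be a law on $\mathbb R^d$ other than the point mass at $0$. Then $\Lambda<\infty$ a.s. for every stationary ergodic sequence with marginal $\mu$ if and only if*

$$\int\frac{|x|^2}{L_3(|x|)}\,\mu(dx)<\infty.$$

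*Likewise, $D(\varepsilon)\to0$ a.s. for every such sequence if and only if this integral is finite with $L_1$ in place of $L_3$.*

*Proof.* Sufficiency is Theorem 3.1. For necessity use Theorem 3.2(i). By (3.1), along a sequence of gains $D(\varepsilon)/\sqrt\varepsilon$ outgrows every power of $L_2(1/\varepsilon)$ when $\psi=L_3$, and every power of $1/\varepsilon$ when $\psi=L_1$. ∎

Under (C3), the amplification caused by one large input is described by

$$F(y)=\prod_{i\ge0}\max(1,h_i^2y).$$

Since $h_0=1$, the ratio $F(y)/y$ is nondecreasing on $[1,\infty)$. Define $\psi_F(x)\ge1$ by

$$F(\psi_F(x))=F(1)\sqrt{L_2(x)}. \tag{3.2}$$

Then $\psi_F/\sqrt{L_2}$ is nonincreasing and at most $1$. In particular, $\psi_F$ is a weight.

**Theorem 3.4** (proved in section 6). *Suppose* (C1)–(C3).

(i) *If $E[|\xi_1|^2/\psi_F(|\xi_1|)]=\infty$, then $\Lambda=\infty$ a.s. When $X_n=\xi_n$, this holds without the moment requirement in* (C3).

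(ii) *If $E[|\xi_1|^2/\psi_F(|\xi_1|)]<\infty$ and* (C4) *holds, then $\Lambda=\sigma\sqrt\rho$ a.s.*

*Remark* 3.5. Suppose that $x^2P[|\xi_1|>x]$ is eventually nonincreasing and that the expectation in (ii) is finite. Then $\int^\infty sP[|\xi_1|>s]L_2(s)^{-1/2}ds<\infty$. Restricting this integral to $[\sqrt x,x]$ gives $x^2P[|\xi_1|>x]=O(\sqrt{L_2(x)}/\log x)$, so the tail bound in (C4) is automatic. For such tails, and noise with all moments, Theorem 3.4 is therefore an equivalence.

If exactly $m$ coefficients are nonzero, then $F(y)\asymp y^m$ and $\psi_F\asymp L_2^{1/(2m)}$. If $h_i=\phi^i$ and $A=\log(1/|\phi|)$, then

$$\log F(y)=\sum_{i\ge0}(\log y-2Ai)^+=\frac{(\log y+A)^2}{4A}+O(1),$$

so $\psi_F\asymp\exp\sqrt{2AL_3}$. This gives the table in section 1.

For example, let the noise have all moments, fix $b>0$, and let

$$P[|\xi_1|>x]=\frac{\exp\sqrt{2bL_3(x)}}{x^2L_1(x)L_2(x)}\quad\text{for large }x.$$

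For the autoregression we obtain $\Lambda=\sigma$ if $|\phi|<\exp(-b)$, and $\Lambda=\infty$ if $\exp(-b)\le|\phi|<1$.

*Remark* 3.6. The functional form of the LIL in [11] does not extend along with the rate. Let the regressors be i.i.d. with infinite variance. Proposition 4.5 below and Theorem 3.4(i) together give $\Lambda\ge\sigma$ a.s. for every horizon, however short. The normalized paths start at $0$, so they cannot approach a compact subset of $C[0,T]$.

Finally, we record the condition for the transient. When $\lambda<\infty$, put $\bar R=E[X_1X_1']$. The averaged solution is then $\theta^0(\tau)=\vartheta+\exp(-\tau\bar R)(\theta_*-\vartheta)$.

**Proposition 3.7** (proved in section 4). *Suppose* (C1) *and* (C2)*, with i.i.d. regressors and $\lambda<\infty$. Then* (1.2) *holds for every $\theta_*$ if and only if $E|X_1|^4<\infty$.*

## 4. Proof of Theorem 3.1.

*Notation* 4.1. We group the gains into *scales*, writing $\varepsilon=t2^{-j}$ with $t\in[\frac12,1]$. At scale $j$ put

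$$\ell=\ell_j=L_2(2^j),\qquad N_j=\lfloor2^{j+1}T\rfloor,\qquad x_k=2^{-j/2}X_k,\qquad S_j=\sum_{k=1}^{N_j}|x_k|^2.$$

Note that $\ell_j=\log j+O(1)$. For a real sequence $f=(f_k)$ and $t\in\mathbb C$, define

$$U_0(t;f)=0,\qquad U_k(t;f)=(I-tx_kx_k')U_{k-1}(t;f)+f_kx_k. \tag{4.1}$$

Let $\Phi_{k,i}(t)$ be the transition matrices of (4.1). Put $M_k(f)=\sum_{i\le k}f_ix_i$ and $M^*(f)=\max_{k\le N_j}|M_k(f)|$.

By (2.1) we have $u_k^\varepsilon/\sqrt\varepsilon=\sqrt t\,U_k(t;e)$. Hence, with $G_j=\{(k,t):\frac12\le t\le1,\ 0\le k\le2^jT/t\}$,

$$\Lambda=\limsup_{j\to\infty}\frac{D_j}{\sqrt{\ell_j}},\qquad D_j=\sup_{(k,t)\in G_j}\sqrt t\,|U_k(t;e)|. \tag{4.2}$$

We use two deterministic facts. First, $U_k=M_k-t\sum_{i\le k}x_ix_i'U_{i-1}$, so Gronwall's inequality gives

$$|U_k(t;f)|\le\exp(S_j)M^*(f)\qquad(k\le N_j,\ |t|\le1). \tag{4.3}$$

Second, fix $k$ and a real unit vector $w$, and put $w_i=\Phi_{k,i}(t)'w$. Then $w_{i-1}=(I-tx_ix_i')w_i$. Expanding $|w_{i-1}|^2$ and summing over $i$, we obtain

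$$w'U_k(t;f)=\sum_{i=1}^k(w_i'x_i)f_i,\qquad\sum_{i=1}^k\big(2\operatorname{Re}t-|t|^2|x_i|^2\big)|w_i'x_i|^2=1-|w_0|^2. \tag{4.4}$$

This is a form of the energy conservation relation of adaptive filtering [16]. We also need three lemmas.

**Lemma 4.2** (proved in section 7). *If $\psi$ is a weight and $E[|X_1|^2/\psi(|X_1|)]<\infty$, then $S_j=o(\psi(2^j))$ a.s.*

**Lemma 4.3** (proved in section 7). *Suppose $\lambda<\infty$, and put*

$$A(\varepsilon)=\max_{k\le T/\varepsilon}|\Phi^\varepsilon_{k,0}-(I-\varepsilon\bar R)^k|,\qquad B(\varepsilon)=\varepsilon\max_{k\le T/\varepsilon}\Big|\sum_{i\le k}(X_iX_i'-\bar R)\Big|.$$

*Then a.s. $B(\varepsilon)/C\le A(\varepsilon)\le CB(\varepsilon)$ for all small $\varepsilon$. In particular, $A(\varepsilon)\to0$ a.s.*

**Lemma 4.4** (proved in section 7). *Fix $v,c>0$ and $0<\gamma<c^2/(2v)$. The following holds for all $\ell\ge\ell_0(d,\sigma,v,c,\gamma)$.*

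*Let $x_1,\dots,x_N$ be nonrandom, with $|x_k|\le1$ and $\sum_k|x_k|^2\le\ell$. Let the $f_k$ be independent and centered, with $Ef_k^2\le\sigma^2$ and $|f_kx_k|\le2/\ell$. Let $G\subset\{0,\dots,N\}\times[\frac12,1]$, and suppose that $tE(w'U_k(t;f))^2\le v$ for $(k,t)\in G$ and $|w|=1$. Then*

$$P\Big[\sup_G\sqrt t\,|U_k(t;f)|>c\sqrt\ell\Big]\le\exp(-\gamma\ell).$$

In summing over scales we use the following elementary fact, valid for large $z$:

$$2^j<z^2\ell_j^2\quad\text{implies}\quad2^j\le Cz^2L_2(z)^2. \tag{4.5}$$

We begin with the lower bound, under a weaker condition that will also serve in section 6.

**Proposition 4.5.** *Suppose* (C1) *and* (C2)*. If $E[|X_1|^2/\sqrt{L_2(|X_1|)}]<\infty$, then $\Lambda\ge\sigma\sqrt\rho$ a.s.*

*Proof.* Fix $\gamma\in(0,1)$, and let $J$ be the set of scales at which $\max_{k\le N_j}|x_k|>1/\ell_j$. By (4.5),

$$E\sum_{j\in J}j^{-\gamma}\le2T\,E\sum_{j:\,2^j<|X_1|^2\ell_j^2}2^jj^{-\gamma}\le C+C\,E\frac{|X_1|^2L_2(|X_1|)^2}{L_1(|X_1|)^\gamma}<\infty.$$

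Put $j_r=\lfloor r^{1/\gamma}\rfloor$. It follows that a.s.

$$\sum_{r:\,j_r\notin J}j_r^{-\gamma}=\infty. \tag{4.6}$$

Condition on the regressors. For $j\notin J$ take $t=1$ and $k=k_j=\lfloor2^jT\rfloor$. We can choose the unit vector $w$ in (4.4) so that $|w_0|^2\le1-\rho+o(1)$. If $\lambda<\infty$, take a top eigenvector of $\bar R$ and use Lemma 4.3. If $\lambda=\infty$, the ergodic theorem gives

$$0\le\det\Phi_{k,0}(1)=\prod_{i\le k}(1-|x_i|^2)\le\exp\Big(-\sum_{i\le k}|x_i|^2\Big)\to0,$$

so the least singular value tends to $0$. The coefficients $b_i=w_i'x_i$ therefore satisfy

$$|b_i|\le|x_i|\le1/\ell,\qquad\sum_{i\le k}b_i^2\ge\rho/2-o(1).$$

For $j=j_r\notin J$ write $\sum_{i\le k}b_ie_i=Y_r^-+Y_r^+$, where $Y_r^-$ contains the terms with $i\le k_{j_{r-1}}$. The sum of the $b_i^2$ over these terms is at most $2^{j_{r-1}-j_r}S_{j_{r-1}}$, which is summable in $r$ by Lemma 4.2. Hence $Y_r^-\to0$ a.s. The variables $Y_r^+$ are independent under $P_e$.

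We bound their tails by the blocking argument of de Acosta [1]. Fix $c,K>0$ and $V\in(0,\rho/2)$, and put $m=\lceil\ell/K\rceil$. Since $\max b_i^2=o(1/m)$, for large $r$ the terms of $Y_r^+$ can be divided into $m$ groups, each with $\sum b_i^2\ge V/m$. Let $Q$ be the standard normal tail function. By Lindeberg's theorem, uniformly over the groups, each group sum exceeds $c\sqrt\ell/m$ with probability at least $Q(c\sqrt{K/(\sigma^2V)})-o(1)$. Thus

$$\liminf_r\ \ell^{-1}\log P_e[Y_r^+>c\sqrt\ell]\ge K^{-1}\log Q\Big(c\sqrt{K/(\sigma^2V)}\Big).$$

The right side tends to $-c^2/(2\sigma^2V)$ as $K\to\infty$. If $c^2<\gamma\sigma^2\rho$, suitable choices of $V$ and $K$ show that the probability is eventually at least $j_r^{-\gamma}$. Now (4.6) and the Borel–Cantelli lemma give $\Lambda\ge c$. Let $\gamma\nearrow1$. ∎

*Proof of Theorem* 3.1(i). By Proposition 4.5, only the upper bound remains. Lemma 4.2 with $\psi=L_3$ gives

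$$\exp(S_j)=\ell_j^{\,o(1)}\quad\text{a.s.} \tag{4.7}$$

Fix $\delta\in(0,1)$. Call scale $j$ *bad* if $|x_k|^2>\delta$ for some $k\le N_j$, and *good* otherwise.

*Bad scales.* There may be infinitely many of these, but

$$E\sum_{j\text{ bad}}\frac1{L_3(2^j)}\le2T\,E\sum_{j:\,2^j<|X_1|^2/\delta}\frac{2^j}{L_3(2^j)}\le C+C\,E\frac{|X_1|^2}{L_3(|X_1|)}<\infty.$$

By (4.3), Kolmogorov's inequality, and (4.7), for all large $j$,

$$P_e[D_j>\ell^{1/4}]\le\sigma^2S_j\exp(2S_j)\,\ell^{-1/2}\le1/L_3(2^j).$$

Badness is determined by the regressors. The Borel–Cantelli lemma under $P_e$ therefore shows that $D_j\le\ell_j^{1/4}$ at all but finitely many bad scales.

*Truncation.* At scale $j$ put

$$g_k=e_k1\{|e_kx_k|>1/\ell\}-E_e\big[e_k1\{|e_kx_k|>1/\ell\}\big],\qquad f_k=e_k-g_k. \tag{4.8}$$

Under $P_e$ the $f_k$ are independent and centered, with $E_ef_k^2\le\sigma^2$ and $|f_kx_k|\le2/\ell$.

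Split $g_k$ into two centered parts, according to whether $|e_kx_k|\le1$ or not. Apply Kolmogorov's inequality to the first part and Markov's inequality to the second. With $Z=|e_1X_1|$ this gives

$$P[M^*(g)>2\ell^{1/4}]\le C\ell^{-1/4}E\Big[Z^21\{Z^2\le2^j<Z^2\ell^2\}+2^{j/2}Z\,1\{2^j<Z^2\}\Big].$$

By (4.5), the first indicator is nonzero for $O(L_3(Z))$ values of $j$, and $\ell_j\asymp L_2(Z)$ for each of them. The terms arising from the second indicator grow geometrically in $j$. The sum of the probabilities over $j$ is therefore at most

$$C+C\,E\frac{Z^2L_3(Z)}{L_2(Z)^{1/4}}\le C+C\,E\frac{Z^2}{L_3(Z)}\le C+C(1+\sigma^2)E\frac{|X_1|^2}{L_3(|X_1|)}<\infty.$$

With (4.3) and (4.7), we conclude that $\sup_{G_j}|U_k(t;g)|=o(\sqrt{\ell_j})$ a.s.

*Good scales.* For large $j$, the vector $w_0$ in (4.4) satisfies $1-|w_0|^2\le\rho+\delta$ for all $(k,t)\in G_j$ and all unit $w$. This is trivial if $\lambda=\infty$, and follows from Lemma 4.3 otherwise. At a good scale, (4.4) then gives

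$$tE_e(w'U_k(t;f))^2\le v:=\sigma^2\,\frac{\rho+\delta}{2-\delta}.$$

Also $S_j\le\ell_j$ eventually. For any $c>\sqrt{2v}$, Lemma 4.4 applies with some $\gamma>1$, and $\sum_j\exp(-\gamma\ell_j)<\infty$. Together with the two preceding steps, this gives $\Lambda\le\sqrt{2v}$ a.s. Let $\delta\searrow0$. ∎

*Proof of Theorem* 3.1(ii). Lemma 4.2 gives $S_j=o(j)$ a.s., so the bounds $P_e[M^*(e)>j^2]\le\sigma^2S_jj^{-4}$ are summable. By (4.3), $D_j\le j^2\exp(o(j))$ a.s., which is the assertion. ∎

*Proof of Proposition* 3.7. We have $(I-\varepsilon\bar R)^{\lfloor\tau/\varepsilon\rfloor}=\exp(-\tau\bar R)+O(\varepsilon)$ uniformly on $[0,T]$. By (2.1) and Theorem 3.1(i), (1.2) holds for every $\theta_*$ exactly when $A(\varepsilon)=O(\sqrt{\varepsilon L_2(1/\varepsilon)})$ a.s. By Lemma 4.3 this is equivalent to the same bound for $B(\varepsilon)$. By Theorem 8.1, that bound holds exactly when all entries of $X_1X_1'$ have finite variance. ∎

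## 5. Proof of Theorem 3.2.

The following lemma converts a large matrix product into a large noise response. It is also used in section 6.

**Lemma 5.1** (proved in section 7). *Suppose* (C1) *and* (C2)*. There is $b>0$ such that almost every regressor sequence has the following property. Whenever*

$$n_r\to\infty,\qquad\varepsilon_r\ge\frac T{4n_r},\qquad n_r\le k_r\le\frac T{\varepsilon_r},\qquad A_r:=|\Phi^{\varepsilon_r}_{k_r,n_r-1}|>1,$$

*with $n_r,k_r,\varepsilon_r$ not depending on the noise, we have $P_e$-a.s. that $D(\varepsilon_r)\ge bA_r\sqrt{\varepsilon_r}$ for infinitely many $r$.*

To prove (3.1), it thus suffices to find such sequences with $(\log A_r)/\psi(1/\varepsilon_r)\to\infty$.

*Proof of* (i). We use a chain which holds its value for a state-dependent time. Chains of this kind are a standard source of counterexamples; see [5], and [15] for repeated regressors in (1.1). Put

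$$\alpha(x)=\frac1{2\psi(|x|)},\qquad\bar\alpha=\int\alpha\,d\mu,\qquad\nu(dx)=\frac{\alpha(x)\mu(dx)}{\bar\alpha}.$$

From state $x$, the chain draws a fresh value from $\nu$ with probability $\alpha(x)$, and otherwise stays at $x$. The measure $\mu(dx)\alpha(x)\nu(dy)$ is symmetric, so the chain is reversible with respect to $\mu$. A bounded harmonic function equals its $\nu$-mean, so the stationary chain is ergodic.

Let $Y_m$ be the $m$th fresh value and $H_m$ the number of steps for which it is held. The pairs $(Y_m,H_m)$ are i.i.d., with

$$EH_1=1/\bar\alpha<\infty,\qquad E|Y_1|^2=\infty,\qquad P[H_1\ge\psi(|Y_1|)\mid Y_1]\ge\tfrac12.$$

By the Borel–Cantelli lemma, for every $K$ the event $\{|Y_m|^2>Km,\ H_m\ge\psi(|Y_m|)\}$ occurs infinitely often. So a.s. there is a subsequence along which $|Y_m|^2/m\to\infty$ and $H_m\ge\psi(\sqrt m)$.

Let $n$ and $k$ be the first and last times of the $m$th holding period. Both are asymptotic to $m/\bar\alpha$. Take $\varepsilon=T/(2n)$. Along the subsequence $\varepsilon|Y_m|^2\to\infty$, and eventually $k\le T/\varepsilon$ and $1/\varepsilon\le m^2$. Hence, eventually,

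$$\log|\Phi^\varepsilon_{k,n-1}|=H_m\log(\varepsilon|Y_m|^2-1)\ge\tfrac14\psi(1/\varepsilon)\log(\varepsilon|Y_m|^2-1).$$

Lemma 5.1 gives (3.1). ∎

*Proof of* (ii). Choose $1=z_0<z_1<z_2<\cdots$ so that, for $r\ge1$,

$$\chi(z_r)\ge r^3\psi(z_r),\qquad\psi(z_r)\ge z_{r-1}^2,\qquad z_r^2\ge2^{r+3}r\psi(z_r).$$

Let $P[X_1=z_r]=r\psi(z_r)/z_r^2$ for $r\ge1$, and put the remaining mass at $1$. Then $E[X_1^2/\chi(X_1)]\le1+\sum_rr^{-2}$.

Take $\varepsilon_r=3/z_r^2$, $k_r=\lfloor T/\varepsilon_r\rfloor$, and $n_r=\lceil k_r/2\rceil$. The number $J_r$ of indices $i\in[n_r,k_r]$ with $X_i=z_r$ is binomial, with mean asymptotic to $Tr\psi(z_r)/6$. By Chernoff's bound and the Borel–Cantelli lemma, a.s. $J_r\ge Tr\psi(z_r)/13$ for large $r$.

The factor $|1-\varepsilon_rX_i^2|$ is at least $2$ if $X_i\ge z_r$. Otherwise $\varepsilon_rX_i^2\le\varepsilon_r\psi(z_r)\le\frac12$, and the factor is at least $\exp(-2\varepsilon_r\psi(z_r))$. Therefore

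$$\log A_r\ge J_r\log2-2T\psi(z_r).$$

Since $\psi(1/\varepsilon_r)\le2\psi(z_r)$, Lemma 5.1 again gives (3.1). ∎

## 6. Proof of Theorem 3.4.

*Notation* 6.1. By (C3), $|h_i|\le C\kappa^i$ for some $\kappa\in(0,1)$. Let $q(y)$ be the number of indices $i$ with $h_i^2y\ge1$. Then $q(y)\le CL_1(y)$, and

$$K^{q(y)}\le F(Ky)/F(y)\le K^{q(Ky)}\qquad(K\ge1). \tag{6.1}$$

If $x=\tilde x+hz$ with $|\tilde x|^2\le\frac12$, then $|x|^2\le1+2h^2|z|^2$. Consequently

$$|I-txx'|\le\max(1,2h^2|z|^2)\qquad(0\le t\le1). \tag{6.2}$$

A single factor $1-th_i^2y$ may vanish. The next lemma uses the freedom to choose the gain to avoid this.

**Lemma 6.2** (proved in section 7). *There is $K_0>1$ such that, for every large $y$, some $t\in[\frac12,1]$ and some integer $0\le m\le C\log y$ satisfy $\prod_{i=0}^m|1-th_i^2y|\ge F(y/K_0)$.*

*Proof of* (i). Since $\psi_F$ is a weight, the hypothesis gives $\sum_nP[|\xi_n|^2>Kn\psi_F(n)]=\infty$ for every $K$. Hence a.s. there is a subsequence of $n$ along which

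$$y:=\frac{T|\xi_n|^2}{2n}\quad\text{satisfies}\quad\frac y{\psi_F(n)}\to\infty. \tag{6.3}$$

If $X_n=\xi_n$, then $\psi_F=\sqrt{L_2}$. For $\varepsilon=T/(2n)$ we have $|\Phi^\varepsilon_{n,n-1}|\ge y-1$, and Lemma 5.1 finishes the proof without any moment assumption.

In general, the moments in (C3) give $y=n^{o(1)}$ along the subsequence. The variable

$$R_n=\max_{0\le i\le(\log n)^2}|X_{n+i}-h_i\xi_n|$$

is independent of $\xi_n$ and has mean $O((\log n)^2)$. For $p\in(\frac32,2)$ we get

$$P[|\xi_n|^2>n,\ R_n>n^{1/4}]=O\big(n^{-p/2-1/4}(\log n)^2\big),$$

which is summable. So $R_n\le n^{1/4}$ eventually along the subsequence.

Take $t$ and $m$ from Lemma 6.2, and put $\varepsilon=tT/(2n)$ and $z=\sqrt{T/(2n)}\,\xi_n$, so that $|z|^2=y$. For $0\le i\le m$, the matrices $I-\varepsilon X_{n+i}X_{n+i}'$ and $I-th_i^2zz'$ differ by at most $C\sqrt y\,n^{-1/4}$ in norm. By (6.2), both have norm at most $\max(1,2h_i^2y)$. Replacing the factors one at a time gives

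$$|\Phi^\varepsilon_{n+m,n-1}|\ge F(y/K_0)-C(m+1)\sqrt y\,n^{-1/4}F(2y).$$

By (6.1), $F(2y)\le n^{o(1)}F(y/K_0)$. Using (3.2) and the monotonicity of $F(y)/y$, we eventually obtain

$$|\Phi^\varepsilon_{n+m,n-1}|\ge\tfrac12F(y/K_0)\ge\frac{y}{2K_0\psi_F(n)}\sqrt{L_2(n)}.$$

Here $\varepsilon\ge T/(4n)$ and $n+m\le2n\le T/\varepsilon$. Now (6.3) and Lemma 5.1 give $\Lambda=\infty$. ∎

*Proof of* (ii). If $\lambda<\infty$, Theorem 3.1 applies. Suppose then that $\lambda=\infty$, so that $\rho=1$.

The function $\Psi(x)=x^2/\sqrt{L_2(x)}$ is increasing and satisfies $\Psi(sx)\le\max(s,s^2)\Psi(x)$. We have $E\Psi(|\xi_1|)<\infty$, because $\psi_F\le\sqrt{L_2}$. From $|X_1|\le C\sup_i\kappa^{i/2}|\xi_{1-i}|$ we get

$$E\Psi(|X_1|)\le C\sum_i\kappa^{i/2}E\Psi(|\xi_1|)<\infty.$$

Proposition 4.5 therefore gives $\Lambda\ge\sigma$. For the reverse inequality we remove the large inputs at each scale and then estimate the effect of restoring them.

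*Removing the large inputs.* Fix $\eta>0$ with $\beta-2\eta>\frac12$. At scale $j$ put $z_k=2^{-j/2}\xi_k$, and call $k\in[1,N_j]$ *large* if $|z_k|>j^{-\eta}$. By (C4), the probability of two or more large indices is $O(j^{2(2\eta-\beta)})$, which is summable. So a.s., for large $j$, there is at most one large index. When it exists, call it $k_*$ and put $y=|z_{k_*}|^2$.

Let $\tilde x_k$ be obtained from $x_k$ by replacing the large input by $0$, and let $\tilde U_k$ solve (4.1) with $\tilde x_k$ in place of $x_k$. The inputs with nonpositive index contribute at most $C2^{-j/2}\sum_{i\ge0}\kappa^i|\xi_{-i}|$ to $|\tilde x_k|$, and this series converges a.s. Applying Lemma 4.2 to both $\{X_n\}$ and $\{\xi_n\}$, we find that eventually

$$\max_{k\le N_j}|\tilde x_k|\le Cj^{-\eta},\qquad\sum_{k=1}^{N_j}|\tilde x_k|^2\le2S_j+C\sum_{k=1}^{N_j}|z_k|^2\le\ell. \tag{6.4}$$

Define $f$ and $g$ by (4.8), using $\tilde x_k$. For $p>2$,

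$$E_e\sum_k|g_k\tilde x_k|\le2\ell^{p-1}E|e_1|^p\sum_k|\tilde x_k|^p\le C\ell^pj^{-\eta(p-2)}.$$

This is summable in $j$ if $p$ is large. All the matrices $I-t\tilde x_k\tilde x_k'$ are contractions, so $\sup_{G_j}|\tilde U_k(t;g)|\to0$ a.s. By (4.4), Lemma 4.4 applies to $\tilde U_k(t;f)$ for large $j$, with any $v>\sigma^2/2$. Hence

$$\limsup_j\ \ell_j^{-1/2}\sup_{G_j}\sqrt t\,|\tilde U_k(t;e)|\le\sigma\quad\text{a.s.} \tag{6.5}$$

We also need a bound at a single time. Let $\mathcal D$ be the set of complex $t$ within distance $\frac14$ of $[\frac12,1]$. For large $j$ we have $2\operatorname{Re}t-|t|^2|\tilde x_i|^2\ge\frac14$ on $\mathcal D$, so (4.4) gives $E_e|\tilde U_k(t;e)|^2\le4d\sigma^2$ there. Since $\tilde U_k$ is a polynomial in $t$, the mean value inequality shows that $\Gamma_k=\sup_{1/2\le t\le1}|\tilde U_k(t;e)|$ satisfies

$$E_e\Gamma_k^2\le\frac{16}\pi\int_{\mathcal D}E_e|\tilde U_k(t;e)|^2\,dA(t)\le C, \tag{6.6}$$

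where $dA$ is area measure.

*Restoring the large input.* The difference $\Delta_k=U_k(t;e)-\tilde U_k(t;e)$ vanishes for $k<k_*$, and

$$\Delta_k=(I-tx_kx_k')\Delta_{k-1}-t(x_kx_k'-\tilde x_k\tilde x_k')\tilde U_{k-1}(t;e)+e_k(x_k-\tilde x_k).$$

For $k=k_*+i$ we have $x_k-\tilde x_k=h_iz_{k_*}$, and (6.4) gives $|\tilde x_k|\le C\sqrt y$. The last two terms therefore have total norm at most $C|h_i|(1+y\Gamma_{k-1}+ye_k^2)$. By (6.2), every transition matrix $\Phi_{k,l}(t)$ with $l\ge k_*$ has norm at most

$$F_1(y)=\prod_{i\ge1}\max(1,2h_i^2y).$$

Since $F_1(y)\le F_1(1)+yF_1(y)$, it follows that

$$\sup_{G_j}|\Delta_k|\le C+CyF_1(y)W,\qquad W=1+\sum_{i=0}^{N_j-k_*}|h_i|\big(\Gamma_{k_*+i-1}+e_{k_*+i}^2\big). \tag{6.7}$$

By (6.6) and (C4), $E_eW^2\le C$.

Put $\psi_j=\psi_F(2^j)$. If $2y\le\psi_j$, then $F_1(y)\le F(\psi_j)/\psi_j=F(1)\sqrt\ell/\psi_j$. So for each $\delta>0$, and whatever the value of $y$, Chebyshev's inequality gives

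$$P_e\big[yF_1(y)W>\delta\sqrt\ell\big]\le C_\delta\min(1,y^2/\psi_j^2)\le C_\delta\sum_{k=1}^{N_j}\min(1,|z_k|^4/\psi_j^2). \tag{6.8}$$

Finally, for all $x\ge0$,

$$\sum_j2^j\min\Big(1,\frac{x^4}{4^j\psi_j^2}\Big)\le C+\frac{Cx^2}{\psi_F(x)}.$$

To see this for large $x$, split the sum at $2^j=x^2/\psi_F(x)$. Beyond that point $2^j\ge x$, so $\psi_j\ge\psi_F(x)$, and both parts are bounded by geometric series.

By the hypothesis of (ii), the sum over $j$ of the right side of (6.8) has finite expectation, and so is finite a.s. The Borel–Cantelli lemma and (6.7) give $\sup_{G_j}|\Delta_k|=o(\sqrt{\ell_j})$ a.s. With (6.5) and (4.2), this proves $\Lambda\le\sigma$. ∎

## 7. Proofs of technical lemmas.

*Proof of Lemma* 4.2. Put $\Psi(x)=x^2/\psi(x)$. The ergodic theorem gives $\max_{k\le n}\Psi(|X_k|)=O(n)$ a.s. Since $\psi=O(L_1)$, eventually $\max_{k\le n}|X_k|\le n$. For every $K$ and all large $n$, then,

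$$\frac1n\sum_{k\le n}|X_k|^2\le K^2+\psi(n)\,\frac1n\sum_{k\le n}\Psi(|X_k|)1\{|X_k|>K\}.$$

Divide by $\psi(n)$, let $n\to\infty$, and then let $K\to\infty$. This shows that the left side is $o(\psi(n))$. It remains to note that $\psi(N_j)\le2\psi(2^j)$ for large $j$. ∎

*Proof of Lemma* 4.3. Put $\Pi_k=(I-\varepsilon\bar R)^k$, $\Delta_k=\Phi^\varepsilon_{k,0}-\Pi_k$, and $Z_k=\varepsilon\sum_{i\le k}(X_iX_i'-\bar R)\Pi_{i-1}$. Then

$$\Delta_k+\varepsilon\sum_{i\le k}X_iX_i'\Delta_{i-1}=-Z_k.$$

Since $\varepsilon\sum_{i\le T/\varepsilon}|X_i|^2\to TE|X_1|^2$, this identity and Gronwall's inequality show that $\max_k|\Delta_k|$ and $\max_k|Z_k|$ are comparable. For small $\varepsilon$, the sequences $\Pi_k$ and $\Pi_k^{-1}$, $k\le T/\varepsilon$, have uniformly bounded norms and total variations. Summation by parts in both directions therefore shows that $\max_k|Z_k|$ and $B(\varepsilon)$ are comparable. Lastly, $B(\varepsilon)\to0$ by the ergodic theorem. ∎

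*Proof of Lemma* 4.4. Put $s_k=\sum_{i\le k}|x_i|^2$. Divide the times into intervals on which $\lfloor\ell^5s_k\rfloor$ is constant, and divide $[\frac12,1]$ into $O(\ell^5)$ intervals of length at most $\ell^{-5}$. Their products form $O(\ell^{11})$ cells.

If $l$ is the first index of the time interval containing $k$, then $E|M_k-M_l|^2\le\sigma^2\ell^{-5}$. Apply Theorem 8.2 to each coordinate, on each time interval and on the whole range. Outside an event of probability $C\ell^6\exp(-\ell^{5/4}/C)$, we have $\max_k|M_k|\le\ell^2$, and $|M_k-M_l|\le\ell^{1/4}$ for all such pairs $k,l$. Assume these bounds.

The matrices $I-tx_kx_k'$ are contractions, and

$$U_k-M_k=(I-tx_kx_k')(U_{k-1}-M_{k-1})-tx_kx_k'M_{k-1}.$$

Hence $|U_k|\le(1+\ell)\ell^2\le2\ell^3$. From (4.1) we then get

$$|U_k(t)-U_k(\bar t)|\le2\ell^4|t-\bar t|,\qquad|U_k(t)-U_l(t)|\le|M_k-M_l|+2\ell^3(s_k-s_l).$$

So for large $\ell$ the oscillation of $\sqrt t\,U_k(t)$ on each cell is at most $3\ell^{1/4}$.

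Choose $\eta\in(0,\frac12)$ with $(1-2\eta)^2c^2>2v\gamma$. Choose a finite set of unit vectors $w$ such that $\max_ww'x\ge(1-\eta)|x|$ for all $x$, and choose one point of $G$ in each cell that meets $G$. If the supremum in the lemma exceeds $c\sqrt\ell$ and $\ell$ is large, then $\sqrt t\,w'U_k(t)>(1-2\eta)c\sqrt\ell$ for one of these $O(\ell^{11})$ choices.

Each variable $\sqrt t\,w'U_k(t)$ is a sum of independent centered terms bounded by $2/\ell$, with total variance at most $v$. Theorem 8.2 bounds the probability for each choice by $\exp(-(1-2\eta)^2c^2\ell/(2v+o(1)))$. A union bound completes the proof. ∎

*Proof of Lemma* 5.1. The matrices $\Phi^\varepsilon_{k,i}$ preserve the linear span of the support of $\mu$ and act as the identity on its orthogonal complement. Since $A_r>1$, we may restrict to that span and assume that it is $\mathbb R^d$.

We first show that there is $c_1>0$ such that a.s., for all large $n$, all $\varepsilon\in[T/(4n),T/n]$, and all $w$,

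$$V:=\varepsilon\sum_{n/2<i<n}(w'\Phi^\varepsilon_{n-1,i}X_i)^2\ge c_1|w|^2. \tag{7.1}$$

The ergodic averages of $X_iX_i'/(1+|X_i|^2)$ have a positive definite limit. So there are $m$, $K$, and $\delta>0$ such that, with positive probability, a window of $m$ consecutive regressors satisfies $\max|X_i|\le K$ and $\sum X_iX_i'\ge\delta I$. By the ergodic theorem, for large $n$ the interval $(n/2,n)$ contains at least $c_2n$ disjoint windows of this kind, where $c_2>0$ is nonrandom.

Let $|w|=1$ and $w_i=(\Phi^\varepsilon_{n-1,i})'w$. Then $|w_{i-1}|^2\ge|w_i|^2-2\varepsilon(w_i'X_i)^2$. If $V\le\frac14$, it follows that $|w_i|^2\ge\frac12$ for $n/2<i<n$. In one of the windows above, with last index $l$, we have $|w_i-w_l|\le C\varepsilon|w_l|$. That window therefore contributes at least $\varepsilon(\delta-C\varepsilon)|w_l|^2\ge\varepsilon\delta/4$ to $V$. This proves (7.1) with $c_1=\min(\frac14,c_2T\delta/16)$.

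Next, there are $b_0,p_0>0$ such that, for all real $x$ and all finite real sequences $(b_i)$,

$$P\Big[\Big|x+\sum b_ie_i\Big|\ge b_0\Big(\sum b_i^2\Big)^{1/2}\Big]\ge p_0. \tag{7.2}$$

Indeed, let $\sum b_i^2=1$ and $Y=\sum b_ie_i$. Theorem 8.3(i) and Jensen's inequality give $E|Y|\ge c_0E|e_1|$. Also $E|x+Y|\ge\max(|x|,\frac12E|Y|)$, while $E(x+Y)^2=x^2+\sigma^2$. The Paley–Zygmund inequality now gives (7.2).

Pass to a subsequence with $n_r/2>k_{r-1}$. For each $r$ choose a unit vector $w$ with $|(\Phi^{\varepsilon_r}_{k_r,n_r-1})'w|=A_r$. By (2.1) and (7.1), the coefficients of the $e_i$ with $i>k_{r-1}$ in $w'u^{\varepsilon_r}_{k_r}$ have sum of squares at least $c_1\varepsilon_rA_r^2$. By (7.2), the event

$$\big\{|w'u^{\varepsilon_r}_{k_r}|\ge b_0A_r\sqrt{c_1\varepsilon_r}\big\}$$

has $P_e$-probability at least $p_0$ given $e_1,\dots,e_{k_{r-1}}$. It is determined by $e_1,\dots,e_{k_r}$, so it occurs infinitely often by Theorem 8.3(ii). ∎

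*Proof of Lemma* 6.2. We claim that

$$\sum_i\min(1,h_i^2y)\le Cq(\sqrt y)\qquad(y\ge1). \tag{7.3}$$

Since $q(\sqrt y)\ge1$, this is clear when only finitely many $h_i$ are nonzero. Otherwise the $h_i$ eventually satisfy a linear recurrence, of some order $p$, with invertible companion matrix and nonzero state. Hence $\max(|h_i|,\dots,|h_{i+p-1}|)\ge\kappa_1^i$ for some $\kappa_1\in(0,1)$ and all large $i$. This gives $q(\sqrt y)\ge L_1(y)/C$. The left side of (7.3) is at most $CL_1(y)$ by geometric decay, so the claim follows.

As in the classical minimum modulus estimates, we average the logarithm. For all $s\ge0$,

$$2\int_{1/2}^1\log|1-ts|\,dt\ge\log^+s-C\min(1,s).$$

For $s\le\frac12$ this follows from $\log(1-ts)\ge-2s$, and for $s\ge4$ from $|1-ts|\ge s/4$. In between, the integral is bounded.

Let $m$ be the largest index with $h_m^2y\ge1$, so that $m\le C\log y$. Take $s=h_i^2y$ and sum over $i\le m$. By (7.3), there is a constant $C_1>0$, independent of $y$, such that some $t\in[\frac12,1]$ satisfies

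$$\sum_{i=0}^m\log|1-th_i^2y|\ge\log F(y)-C_1q(\sqrt y).$$

Put $K_0=\exp C_1$. For $y\ge K_0^2$, (6.1) shows that the right side is at least $\log F(y/K_0)$. ∎

## 8. Useful results.

The following classical statements were used above.

**Theorem 8.1** (Hartman and Wintner [10], Strassen [17]). *Let $Z_1,Z_2,\dots$ be i.i.d. real random variables with mean zero. Then $\sum_{i\le n}Z_i=O(\sqrt{nL_2(n)})$ a.s. if and only if $EZ_1^2<\infty$.*

**Theorem 8.2** (Bernstein's inequality in maximal form; see [7]). *Let $Z_1,\dots,Z_n$ be independent and centered, with $|Z_i|\le b$ and $\sum_iEZ_i^2\le V$. Then, for $s>0$,*

$$P\Big[\max_{k\le n}\sum_{i\le k}Z_i\ge s\Big]\le\exp\Big(-\frac{s^2}{2V+2bs/3}\Big).$$

**Theorem 8.3** (see [3]). (i) (Marcinkiewicz and Zygmund) *There is an absolute constant $c_0>0$ such that $E|\sum_iZ_i|\ge c_0E(\sum_iZ_i^2)^{1/2}$ for every finite family of independent centered real random variables.*

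(ii) (Lévy) *If $\{\mathcal F_r\}$ is a filtration and $B_r\in\mathcal F_r$, then a.s. on the event $\sum_rP[B_r\mid\mathcal F_{r-1}]=\infty$, infinitely many $B_r$ occur.*
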